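\documentclass[12pt]{article}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb}
\newcommand{\hE}{\hat{\mathbb{E}}}
\newcommand{\bE}{\breve{\mathbb{E}}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ang}[1]{\langle #1\rangle}
\newcommand{\head}[1]{\par\medskip\noindent\textbf{#1}~~}
\numberwithin{equation}{section}
\allowdisplaybreaks

\title{The von Bahr--Esseen inequality under sub-linear expectations: variation of partial sums and asymptotically exact constants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $1<p\le2$, and consider $n$ extended negatively dependent random variables under a sub-linear expectation, with dominating constant $K$, finite $p$-th moments, and zero upper and lower means. We strengthen the von Bahr--Esseen type capacity inequality of Wu and Wang to a moment inequality for the $r$-variation of the partial sums, the moment being defined by truncation. For $r>p$, the best constant valid for all $n$ is asymptotic to $\gamma_p(\ln K)^{p-1}$ as $K\to\infty$, and so is the best constant in the capacity inequality itself. Here $\gamma_p$ is given by an elementary extremal problem, and $\gamma_2=2$. For $r=p$, the best constant is asymptotic to $\gamma_p(\max\{\ln K,\ln\ln n\})^{p-1}$ as $n\to\infty$ with $\ln K=o(n)$. Thus an iterated logarithm is unavoidable even for $p<2$ and $K=1$, in contrast with the martingale case. One-sided versions hold under upper extended negative dependence and non-positive upper means.
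\end{abstract}

\section{Introduction}

Many limit theorems rest on a bound for a sum in terms of the moments of its summands. For independent centred random variables and $1\le p\le2$, the basic bound is due to von Bahr and Esseen (1965):
\begin{equation}\label{vbe}
E\Big|\sum_{i=1}^nX_i\Big|^p\le C_p\sum_{i=1}^nE|X_i|^p .
\end{equation}
It remains true for martingale differences (Chatterji, 1969), under negative association (Shao, 2000), and under pairwise independence (Chen et al., 2014).

The left side of \eqref{vbe} can also be enlarged. The $r$-variation of the partial sums is the largest $\ell^r$-norm of their increments over disjoint intervals, and it dominates the maximal partial sum. For $p<2$, the sum in \eqref{vbe} may be replaced by the $p$-variation; see Bretagnolle (1972) for independent increments and Pisier and Xu (1988) for martingales. For $p=2$ this is false. Following Taylor (1972) and Qian (1998), Lewko and Lewko (2015) showed that for i.i.d.\ centred variables of variance one, the squared $2$-variation is asymptotic in probability to $2n\ln\ln n$.

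We study these questions in the framework of Peng (2010), which allows for uncertainty about the distribution. Let $C_{b,Lip}(\R^n)$ be the space of bounded Lipschitz functions, and let $C_{l,Lip}(\R^n)$ consist of the functions $\varphi$ such that $|\varphi(x)-\varphi(y)|\le C(1+|x|^m+|y|^m)|x-y|$ for some $C$ and $m$. Let $\mathcal H$ be a linear space of real functions on a measurable space $(\Omega,\mathcal F)$ that is closed under composition with functions from $C_{l,Lip}(\R^n)$, $n\ge1$.

\head{Definition 1.1.}{\it A map $\hE:\mathcal H\to[-\infty,\infty]$ is a sub-linear expectation if it is monotone and positively homogeneous, preserves constants, and satisfies $\hE[X+Y]\le\hE[X]+\hE[Y]$ whenever the right side is defined.}
\medskip

The dependence condition that we use comes from Zhang (2022a).

\head{Definition 1.2.}{\it The variables $X_1,\dots,X_n\in\mathcal H$ are upper extended negatively dependent (upper END) with dominating constant $K\ge1$ if
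\begin{equation}\label{end}
\hE\Big[\prod_{i=1}^nf_i(X_i)\Big]\le K\prod_{i=1}^n\hE[f_i(X_i)]
\end{equation}
for all non-negative non-decreasing $f_i\in C_{b,Lip}(\R)$. They are END if $-X_1,\dots,-X_n$ have this property too.}
\medskip

The upper capacity is $\V(A)=\inf\{\hE[\xi]:\xi\in\mathcal H,\ \xi\ge 1_A\}$. For $0\le\xi\in\mathcal H$ we put, as in Zhang (2022b),
$$\bE[\xi]=\lim_{c\to\infty}\hE[\xi\wedge c].$$
This functional is monotone, positively homogeneous and sub-additive. It satisfies Markov's inequality $\V(\xi\ge x)\le\bE[\xi]/x$ for $x>0$.

Write $S_k=\sum_{i\le k}X_i$ and $M_n=\sum_{i\le n}\hE[|X_i|^p]$. Zhang (2016) proved a maximal form of \eqref{vbe} under a directional notion of negative dependence. For upper END variables with $\hE[X_i]\le0$, the main theorem of Wu and Wang (2023, Theorem 2.2) states that
\begin{equation}\label{ww}
\V(S_n>x)\le4^p(1+Ke)\,x^{-p}M_n,\qquad x>0,\quad 1<p\le2 .
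\end{equation}
They also give the two-sided form, with twice this constant, for END variables with zero upper and lower means. For $p=2$, Zhang (2022a) had obtained \eqref{ww} with the constant $1+Ke$, along with exponential inequalities for $S_n$.

In this paper we improve both sides of \eqref{ww} under the same assumptions. On the left, the tail of $S_n$ is replaced by the $p$-th moment under $\bE$ of the $r$-variation, for any $r>p$. On the right, the constant becomes $(\gamma_p+o(1))(\ln K)^{p-1}$ as $K\to\infty$, and we show that $\gamma_p$ cannot be lowered even in \eqref{ww}. At the endpoint $r=p$, the quantity $\ln K$ has to be replaced by $\max\{\ln K,\ln\ln n\}$, and the same $\gamma_p$ is exact as $n\to\infty$ with $\ln K=o(n)$.

Condition \eqref{end} gives no access to stopping times. We instead use it to bound all families of disjoint increments of a given size at once. The main part of each increment is handled by a self-normalized exponential bound, of the kind used by de la Pe\~na et al.\ (2004), Delyon (2009), and Bercu and Touati (2019). Its two ends are handled by chaining with decreasing truncation levels, an idea taken from Ossiander (1987). For the lower bounds, convex duality and the method of types give nearly extremal vectors for large $K$. When $p<2$, we then place copies of such a vector at random scales of a tree. This reduces the dominating constant to $1$ and turns $\ln K$ into $\ln\ln n$.

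Throughout, $1<p\le2$, $q=p/(p-1)$ and $c_p=(p-1)^{p-1}/p^p$. We write $x_+=x\vee0$. The letter $C$ denotes a finite constant that may change from line to line and never depends on $n$ or $K$.

\section{Main results}

We treat the two settings of Wu and Wang (2023) together. The meaning of $\ang{x}$ depends on the setting.
\begin{itemize}
\item[(H1)] $X_1,\dots,X_n$ are upper END with dominating constant $K$, and $\hE[X_i]\le0$ for all $i$. In this case $\ang{x}=x_+$.
\item[(H2)] $X_1,\dots,X_n$ are END with dominating constant $K$, and $\hE[X_i]=\hE[-X_i]=0$ for all $i$. In this case $\ang{x}=|x|$.
\end{itemize}
Let $\Pi_n$ be the set of all families of pairwise disjoint non-empty intervals of $\{1,\dots,n\}$. Put
$$S_I=\sum_{i\in I}X_i,\qquad V_{n,r}=\max_{\pi\in\Pi_n}\Big(\sum_{I\in\pi}\ang{S_I}^r\Big)^{1/r}.$$
Clearly $V_{n,r}\ge\max_{k\le n}\ang{S_k}$.

Call a pair $(\lambda,L)\in[0,\infty)^2$ \emph{admissible} if
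\begin{equation}\label{adm}
\exp(y-\lambda|y|^p)\le1+y+L|y|^p\quad\text{for all }y\in\R,
\end{equation}
and define
$$\gamma_p=c_p^{-1}\inf\{\lambda+L:(\lambda,L)\text{ is admissible}\}.$$
Lemma 3.1 shows that $1\le\gamma_p\le8$ and $\gamma_2=2$. For $\ell\ge1$ and $x>0$, let
$$\Lambda_\ell(x)=\ln\ln\big(x^{-1}\vee\exp(e^\ell)\big),\qquad
\Psi_\ell(x)=\frac{x^p}{\Lambda_\ell(x)^{p-1}},\qquad\Psi_\ell(0)=0 .$$
The function $\Psi_\ell$ is increasing, and it equals $x^p/\ell^{p-1}$ for $x\ge\exp(-e^\ell)$. For $p=2$ and small $x$ it is, up to a constant, the gauge found by Taylor (1972) for Brownian motion. All our upper bounds follow from the next inequality.

\head{Theorem 2.1.}{\it Let $1<p\le2$. There is a bounded function $\Gamma_p$ on $[1,\infty)$, depending only on $p$, such that $\Gamma_p(\ell)\to\gamma_p$ as $\ell\to\infty$ and the following holds. Under (H1) or (H2), if $M_n\le1$ and $\ell\ge1\vee\ln K$, then
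\begin{equation}\label{main}
\bE\Big[\max_{\pi\in\Pi_n}\sum_{I\in\pi}\Psi_\ell(\ang{S_I})\Big]\le\Gamma_p(\ell).
\end{equation}}

From it we obtain the von Bahr--Esseen inequality for the variation.

\head{Theorem 2.2.}{\it Let $1<p\le2$. Assume (H1) or (H2), and $M_n<\infty$.

\noindent(i) If $r>p$ and $\ell=1\vee\ln K$, then
\begin{equation}\label{rvar}
\bE[V_{n,r}^p]\le\big(\Gamma_p(\ell)\,\ell^{p-1}+C_{p,r}\big)M_n,
\end{equation}
where $C_{p,r}$ depends only on $p$ and $r$. In particular, there is a constant $C_p$ such that for all $x>0$,
\begin{equation}\label{max}
\V\Big(\max_{k\le n}\ang{S_k}>x\Big)\le\big(\Gamma_p(\ell)\,\ell^{p-1}+C_p\big)x^{-p}M_n .
\end{equation}
(ii) If $n\ge2$ and $\ell=\max\{1,\ln K,\ln\ln n\}$, then
\begin{equation}\label{pvar}
\bE[V_{n,p}^p]\le\big(\Gamma_p(\ell)\,\ell^{p-1}+1\big)M_n .
\end{equation}}

\head{Remark 2.1.}The constant in \eqref{ww} is linear in $K$, while the one in \eqref{max} grows like $(\ln K)^{p-1}$. We do not compute $\Gamma_p(\ell)$ for small $\ell$. For small $K$, therefore, the improvement lies in the left side, and we do not claim a smaller numerical constant.

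\head{Remark 2.2.}The variables under $\bE$ in \eqref{main}, \eqref{rvar} and \eqref{pvar} are at most $n^{p-1}\sum_i|X_i|^p$. Hence $\bE$ may be replaced by $\hE$ if $\hE[(|X_i|^p-c)_+]\to0$ as $c\to\infty$ for each $i$. Without some such condition the replacement is impossible. Take $\Omega=\R$, $\mathcal H=C_{l,Lip}(\R)$, $X_i(t)=t$ and
$$\hE[\varphi]=\varphi(0)+\limsup_{|t|\to\infty}|t|^{-p}\varphi(t).$$
Then (H2) holds with $K=1$ and $M_n=n$, but $\hE[(S_n)_+^p]=n^p$.
\medskip

We next show that the constants are asymptotically exact. Fix one of the two hypotheses. Let $A_p(n,K)$ and $A_{p,r}(n,K)$ be the least constants for which
$$\sup_{x>0}x^p\,\V(\ang{S_n}>x)\le A_p(n,K)M_n,\qquad \bE[V_{n,r}^p]\le A_{p,r}(n,K)M_n$$
hold under that hypothesis in every sub-linear expectation space.

\head{Theorem 2.3.}{\it Let $1<p\le2$. The following statements hold for (H1) and for (H2).

\noindent(i) Let $r>p$ be fixed. If $K\to\infty$ and $\ln K=o(n)$, then
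$$A_p(n,K)\sim A_{p,r}(n,K)\sim\gamma_p(\ln K)^{p-1}.$$
The same asymptotic formula holds for $\sup_nA_p(n,K)$ and $\sup_nA_{p,r}(n,K)$ as $K\to\infty$.

\noindent(ii) If $n\to\infty$ and $K=K_n\ge1$ satisfies $\ln K=o(n)$, then
$$A_{p,p}(n,K)\sim\gamma_p\big(\max\{\ln K,\ln\ln n\}\big)^{p-1}.$$}

\head{Remark 2.3.}By (i), the best constant in \eqref{ww} is asymptotic to $\gamma_p(\ln K)^{p-1}$. For $p=2$, the case of Zhang (2022a), this is $2\ln K$. By (ii), the inequality of Pisier and Xu (1988) does not extend to END variables under sub-linear expectations, even for $K=1$. Our examples for this failure are identically distributed and have zero upper and lower means. They are also extended independent, in the sense that \eqref{end} is an equality with $K=1$ for all non-negative $f_i\in C_{b,Lip}(\R)$.
\medskip

As an application, we give a weak law of large numbers in $p$-variation that allows the dominating constants to grow.

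\head{Theorem 2.4.}{\it Let $1<p\le2$. Suppose that for each $n$ the row $X_{n1},\dots,X_{nn}$ satisfies (H1) or (H2) with dominating constant $K_n$, and let $V_{n,p}$ be formed from this row. If $\sum_{i\le n}\hE[|X_{ni}|^p]=O(n)$ and $\ln K_n=o(n)$, then $\V(V_{n,p}>\varepsilon n)\to0$ for every $\varepsilon>0$.}

\head{Remark 2.4.}In this setting, \eqref{ww} gives the conclusion for the row sum alone, and only when $K_n=o(n^{p-1})$.

\section{Some lemmas}

Lemmas 3.1--3.3 are used for the upper bounds and Lemmas 3.4--3.6 for the lower bounds. We need two elementary facts. First, for $x,u>0$,
\begin{equation}\label{leg}
\sup_{a>0}a^{-p}(ax-u)=c_px^p/u^{p-1},
\end{equation}
and the supremum is attained at $a=qu/x$. In particular, $1+\alpha y+\beta|y|^p\ge0$ for all $y$ if and only if $\beta\ge c_p|\alpha|^p$. Second,
\begin{equation}\label{exp}
e^z\le1+z+e^t|z|^p\qquad(t\ge0,\ z\le t).
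\end{equation}
Indeed, $e^z-1-z$ is at most $z^2\wedge|z|$ for $z\le0$, and at most $e^z(z^2\wedge1)$ for $z\ge0$.

\head{Lemma 3.1.}{\it We have $1\le\gamma_p\le8$ and $\gamma_2=2$. If $(\lambda,L)$ is admissible, then $\lambda>0$, and there is a non-decreasing $\phi\in C_{b,Lip}(\R)$ such that
$$y-\lambda|y|^p\le\phi(y)\le\ln(1+y+L|y|^p),\qquad y\in\R .$$}

\noindent\textbf{Proof.}~~The pair $(1,1)$ is admissible, because $e^y\le1+y+|y|^p$ for $y\le1$ and $y-y^p\le0$ for $y\ge1$. Every admissible pair has $L\ge c_p$, since the right side of \eqref{adm} is positive. As $c_p\ge1/4$, we get $1\le\gamma_p\le8$.

For $p=2$, expansion at $y=0$ shows that $\lambda+L\ge1/2$. The pair $(1/6,1/3)$ is admissible, as observed by Delyon (2009): the function $\ln(1+y+y^2/3)-y+y^2/6$ vanishes at $0$ and has derivative $y^3/(9+9y+3y^2)$. Hence $\gamma_2=2$.

Letting $y\to\infty$ in \eqref{adm} gives $\lambda>0$. The function $y-\lambda|y|^p$ increases up to a point $y_0>0$ and then decreases. The function $1+y+L|y|^p$ has a positive minimum $m_0$ and increases on $[0,\infty)$. So we may take $\phi(y)=\max\{(y\wedge y_0)-\lambda|y\wedge y_0|^p,\ \ln m_0\}$. $\Box$
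\medskip

In the next two lemmas we assume (H1) and $M_n\le1$, and we fix $\varepsilon\in(0,1)$. Choose positive dyadic rationals $b_i\ge\hE[|X_i|^p]$ with $\sum_ib_i\le1+\varepsilon$. Let $\Delta_i=[\sum_{j<i}b_j,\sum_{j\le i}b_j)$. For a function $g$ and a Borel set $U\subset[0,2)$, define
$$g[U]=\sum_{i=1}^n\frac{|U\cap\Delta_i|}{b_i}\,g(X_i),$$
where $|U|$ is Lebesgue measure. This expression is additive in $U$. For an interval $I$ of indices, put $\tilde I=\bigcup_{i\in I}\Delta_i$, so that $g[\tilde I]=\sum_{i\in I}g(X_i)$.

We say that $g$ \emph{has cost} $\psi\ge0$ if $g$ is non-decreasing, Lipschitz and bounded above, and there is $c\ge0$ such that $e^{g(x)}\le1+cx+\psi|x|^p$ for all $x$.

\head{Lemma 3.2.}{\it Let $g$ have cost $\psi$. Let $\mathcal J$ be a finite family of subintervals of $[0,2)$, and let $\theta_J\in\R$ for $J\in\mathcal J$. Put
$$D=\max_{\mathcal S}\sum_{J\in\mathcal S}(g[J]-\theta_J),\qquad
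\Sigma=\sum_{J\in\mathcal J}e^{\psi|J|-\theta_J},$$
where $\mathcal S$ runs over the subfamilies of $\mathcal J$ with pairwise disjoint members, including the empty one. Then $\hE[D]\le\min\{K\Sigma,\ \ln K+\Sigma\}$.}

\head{Proof.}Given $U$, let $t_i=|U\cap\Delta_i|/b_i\in[0,1]$. The function $e^{t_ig}$ is non-decreasing and belongs to $C_{b,Lip}(\R)$. By convexity, $e^{t_ig}\le1-t_i+t_ie^g$, so $\hE[e^{t_ig(X_i)}]\le1+\psi t_ib_i$. Now \eqref{end} gives
$$\hE\big[e^{g[U]}\big]\le Ke^{\psi|U|}.$$
Since $D\le\sum_Je^{g[J]-\theta_J}$, it follows that $\hE[D]\le K\Sigma$. Taking for $U$ the union of the members of $\mathcal S$, we also get
$$\hE[e^D]\le K\sum_{\mathcal S}\prod_{J\in\mathcal S}e^{\psi|J|-\theta_J}
\le K\prod_{J\in\mathcal J}\big(1+e^{\psi|J|-\theta_J}\big)\le Ke^\Sigma .$$
It remains to use $D\le z-1+e^{D-z}$ with $z=\ln K+\Sigma$. $\Box$

\head{Lemma 3.3.}{\it Let $(\lambda,L)$ be admissible, and put $W_I=\sum_{i\in I}(\lambda|X_i|^p+(L+\varepsilon)b_i)$. There are constants $C$ and $u_*$, depending only on $p,\lambda,L,\varepsilon$, with the following property. For all $a>0$ and $u\ge u_*$, there is a non-negative $D_{a,u}\in\mathcal H$ such that
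\begin{equation}\label{path}
\sum_{I\in\pi}\big(aS_I-a^pW_I-(1+\varepsilon)u\big)\le D_{a,u}\quad\text{for all }\pi\in\Pi_n,
\end{equation}
and
\begin{equation}\label{mean}
\hE[D_{a,u}]\le C\min\{K\sigma,\ \ln K+\sigma\},\qquad\text{where }\sigma=a^p(1\wedge a^p)e^{-u}.
\end{equation}}

\noindent\textbf{Proof.}~~Let $h=\lambda^{-1/(p-1)}$, so that $y-\lambda|y|^p\le y\wedge h$ for all $y$. Put $h_m=h2^{-m/2}$, and define $\tau>0$ by $4\tau\sum_{m\ge0}(m+1)h_m=\varepsilon$. Set
$$u_*=1\vee(18/\tau),\qquad\eta_0=\exp\{-3(1\vee(2/\tau))\},\qquad\theta_m=\tau u(m+1)h_m .$$
Let $\delta$ be the largest of the numbers $2,1,\frac12,\dots$ for which $\eta:=a^p\delta\le\eta_0$, and let $t=\frac13\ln(1/\eta)$. Then $t\ge1$, $\tau t\ge2$ and $\tau u\ge18$. Therefore
\begin{equation}\label{thr}
t\theta_m/h_m=\tau ut(m+1)\ge u+9t+m .
\end{equation}
Let $\mathcal D_m$ be the partition of $[0,2)$ into half-open intervals of length $\delta2^{-m}$. It has $2^mN$ members, where $N=2a^p/\eta$. Choose $m_*$ so that every $\Delta_i$ is a union of members of $\mathcal D_{m_*}$.

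For an interval $I$ of indices, let $J_I$ be the union of the members of $\mathcal D_0$ contained in $\tilde I$, and let $E_I=\tilde I\setminus J_I$. Define
$$\phi_a(x)=\phi(ax),\qquad f_m(x)=(ax)\wedge h_m,\qquad g_m=f_m-f_{m+1}\ge0 .$$
Both $\phi_a(x)$ and $f_0(x)$ are at least $ax-\lambda a^p|x|^p$. Hence
\begin{equation}\label{split}
aS_I-a^pW_I\le\phi_a[J_I]-(L+\varepsilon)a^p|J_I|+f_0[E_I].
\end{equation}

\textbf{Step 1. The main parts $J_I$.} The function $\phi_a$ has cost $La^p$. Let $\mathcal J$ consist of the non-empty unions of consecutive members of $\mathcal D_0$ that lie in $[0,\sum_ib_i)$. Let $D^\circ$ be the variable of Lemma 3.2 for $\phi_a$, $\mathcal J$ and $\theta_J=(L+\varepsilon)a^p|J|+u$. For every $\pi$,
\begin{equation}\label{core}
\sum_{I\in\pi}\big(\phi_a[J_I]-(L+\varepsilon)a^p|J_I|-u\big)\le D^\circ .
\end{equation}
If $\delta=2$, then $\mathcal J$ is empty and $D^\circ=0$. Otherwise $a^p\ge\eta>\eta_0/2$, and
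$$\Sigma\le Ne^{-u}\sum_{k\ge1}e^{-\varepsilon\eta k}\le\frac{2a^pe^{-u}}{\varepsilon\eta^2}\le C\sigma .$$
In both cases $D^\circ$ satisfies the bound in \eqref{mean}.

\textbf{Step 2. A pathwise bound for the ends $E_I$.} At each level, at most two members of $\mathcal D_m$ meet $\tilde I$ without being contained in it. Call them boundary intervals. The set $E_I$ is the disjoint union of those $Q\in\mathcal D_m$, $1\le m\le m_*$, that lie in $\tilde I$ and whose parent is a boundary interval. There are at most two such pieces at each level.

On a piece of level $m$, write $f_0=f_m+\sum_{k<m}g_k$. For fixed $k$, all pieces of level greater than $k$ lie in the boundary intervals of level $k$. Since $g_k\ge0$, we obtain
$$f_0[E_I]\le4\sum_{m\ge0}\theta_m+\sum_{m=0}^{m_*}\Big\{\sum_{Q\in\mathcal D_m,\,Q\subset\tilde I}(f_m[Q]-\theta_m)_+
+\sum_{Q\in\mathcal D_m}(g_m[Q\cap\tilde I]-\theta_m)_+\Big\}.$$
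The first term equals $\varepsilon u$. The sets $\tilde I$, $I\in\pi$, are disjoint, and $z\mapsto(z-\theta_m)_+$ is non-decreasing and super-additive on $[0,\infty)$. Consequently
\begin{equation}\label{ends}
\sum_{I\in\pi}(f_0[E_I]-\varepsilon u)\le\sum_{m=0}^{m_*}R_m,
\end{equation}
where $R_m=\sum_{Q\in\mathcal D_m}\{(f_m[Q]-\theta_m)_++(g_m[Q]-\theta_m)_+\}$.

\textbf{Step 3. The expectation of $R_m$.} By \eqref{exp}, the function $tf_m/h_m$ has cost $e^t(ta/h_m)^p$. The function $tg_m/h_m$ is non-decreasing, is at most $t$, and vanishes when $ax\le h_{m+1}$. So it has cost $e^t(a/h_{m+1})^p$. Both costs are at most $\psi_m=2h^{-p}e^{3t}a^p2^m$, and $\psi_m|Q|=2h^{-p}$ for $Q\in\mathcal D_m$.

Apply Lemma 3.2 to each of these two functions, with the family $\mathcal D_m$ and the common threshold $t\theta_m/h_m$. By \eqref{thr} and $\eta\le1\wedge2a^p$,
$$\Sigma\le C2^mN\eta^3e^{-u-m}\le Ca^p\eta^2e^{-u}\le C\sigma .$$
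As $t\ge1$, this yields $\hE[R_m]\le Ch_m\min\{K\sigma,\ln K+\sigma\}$.

Now put $D_{a,u}=D^\circ+\sum_{m=0}^{m_*}R_m$. Since $\sum_mh_m<\infty$, it satisfies \eqref{mean}. Inequality \eqref{path} follows from \eqref{split}--\eqref{ends}. $\Box$
\medskip

We turn to the lower bounds, with one of the two hypotheses fixed. A \emph{test function} is a function $1+\alpha y+\beta|y|^p$ with $\beta\ge c_p|\alpha|^p$; in case (H1) we also require $\alpha\ge0$. Test functions are non-negative. A finitely valued random vector $(\xi_1,\dots,\xi_n)$ on an ordinary probability space is called a \emph{$K$-model} if $E\xi_i=0$ and $E|\xi_i|^p\le1$ for all $i$, and
\begin{equation}\label{model}
E\prod_{i=1}^n(1+\alpha_i\xi_i+\beta_i|\xi_i|^p)\le K\prod_{i=1}^n(1+\beta_i)
\end{equation}
for every choice of test functions.

\head{Lemma 3.4.}{\it Let $\xi=(\xi_1,\dots,\xi_n)$ be a $K$-model. There is a sub-linear expectation on $C_{l,Lip}(\R^n)$ under which the coordinates $X_1,\dots,X_n$ are identically distributed, satisfy the fixed hypothesis with constant $K$, and have $\hE[|X_i|^p]=1$. Moreover, $\hE[\varphi]\ge E\varphi(\xi)$ for all $\varphi$, and $\V(A)\ge P(\xi\in A)$ for all Borel sets $A$. If $K=1$, equality holds in \eqref{end} for all non-negative $f_i\in C_{b,Lip}(\R)$.}

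\head{Proof.}Let $\mathcal M(s,t)$ be the set of finitely supported probability measures on $\R$ whose $p$-th absolute moment is at most $t$, and whose mean is at most $s$ in case (H1) and equal to $s$ in case (H2). Define
$$\hE[\varphi]=\max\Big\{E\varphi(\xi),\ \sup_{\mu_1,\dots,\mu_n\in\mathcal M(0,1)}\int\varphi\,d(\mu_1\otimes\dots\otimes\mu_n)\Big\}.$$
The law of $\xi_i$ lies in $\mathcal M(0,1)$, so $\hE[f(X_i)]=\mathcal N(f):=\sup_{\mu\in\mathcal M(0,1)}\int f\,d\mu$. All assertions are now immediate except those concerning \eqref{end}.

Let $f\ge0$ be bounded. The function $G(s,t)=\sup_{\mu\in\mathcal M(s,t)}\int f\,d\mu$ is finite and concave on $\{t\ge|s|^p\}$. It therefore has a supergradient $(\alpha,\beta)$ at the interior point $(0,1)$. In case (H1), $G$ is non-decreasing in $s$, so $\alpha\ge0$. For all $y$,
$$0\le f(y)\le G(y,|y|^p)\le\mathcal N(f)-\beta+\alpha y+\beta|y|^p .$$
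Taking $y=0$ shows that $c=\mathcal N(f)-\beta+\varepsilon$ is positive for every $\varepsilon>0$. Thus $f$ is at most $c$ times the test function $1+(\alpha/c)y+(\beta/c)|y|^p$, and $c(1+\beta/c)=\mathcal N(f)+\varepsilon$.

Applying \eqref{model} and letting $\varepsilon\to0$, we get $E\prod_if_i(\xi_i)\le K\prod_i\mathcal N(f_i)$ for all bounded $f_i\ge0$. The supremum of the corresponding integrals over the product measures is exactly $\prod_i\mathcal N(f_i)$. The lemma follows. $\Box$

\head{Lemma 3.5.}{\it Let $0<\gamma<\gamma_p$ and $0<\varepsilon<1$. There are positive constants $\kappa,H,T$ and a positive integer $k_0$, with $\kappa^p>\gamma H^{p-1}$, such that the following holds. For every sufficiently large multiple $k$ of $k_0$, there is an $e^{kH}$-model $(\xi_1,\dots,\xi_k)$ with $|\xi_j|\le T$ and
$$P\big(\ang{\xi_1+\dots+\xi_k}=k\kappa\big)\ge1-\varepsilon .$$}

\noindent\textbf{Proof.}~~\textbf{Step 1. Duality.} For a finite list $(y_j,u_j,v_j)_{1\le j\le d}$ with $y_j\ne0$ and $u_j,v_j>0$, put
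$$\kappa_0=\sum_j(u_j-v_j)y_j,\qquad H_0=\sum_j\Big(u_j\ln\frac{u_j}{v_j}-u_j+v_j\Big)\ge0 .$$
For $s,t>0$, let $G(s,t)$ be the supremum of $\kappa_0-H_0$ over the lists with $\sum_ju_j|y_j|^p\le s$ and $\sum_jv_j|y_j|^p\le t$. We claim that $G(1,1)\ge c_p\gamma_p$, and may assume that $G(1,1)<\infty$.

The function $G$ is non-negative, non-decreasing in each variable and positively homogeneous. It is super-additive, because lists can be concatenated. So it is finite and concave. By monotonicity and homogeneity, a supergradient $(\lambda,L)$ at $(1,1)$ satisfies
$$\lambda,L\ge0,\qquad\lambda+L=G(1,1),\qquad G(s,t)\le\lambda s+Lt .$$
For the one-term list $(y,u,1)$ with $u=\exp(y-\lambda|y|^p)$, this gives
$$(u-1)y-u\ln u+u-1\le(\lambda u+L)|y|^p,$$
which simplifies to $u\le1+y+L|y|^p$. Thus $(\lambda,L)$ is admissible, and the claim follows.

Choose a list for $(s,t)=(1,1)$ with $\kappa_0-H_0>c_p\gamma$. After a small perturbation, both moment constraints are strict and all $u_j$ are rational. As $\kappa_0>0$, some $u_j$ differs from $v_j$, so $H_0>0$. Taking $a=1$ in \eqref{leg} now gives $\kappa_0^p>\gamma H_0^{p-1}$.

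\textbf{Step 2. Two probability vectors.} For small rational $t>0$, define probability vectors $\nu,\mu$ on $\{0,\dots,d\}$ by $\nu_j=tu_j$ and $\mu_j=tv_j$ for $j\ge1$. With $y_0=0$, put
$$z_j=t^{-1/p}y_j-t^{1/q}\sum_{i=1}^dv_iy_i,\qquad0\le j\le d .$$
Then $\sum_j\mu_jz_j=0$ and $\kappa:=\sum_j\nu_jz_j=t^{1/q}\kappa_0$. By Minkowski's inequality, $\sum_j\mu_j|z_j|^p$ and $\sum_j\nu_j|z_j|^p$ are at most $1$ for small $t$. Also
$$H_t:=\sum_{j=0}^d\nu_j\ln(\nu_j/\mu_j)=tH_0+O(t^2).$$
So we can fix a small $t$, and then $H>H_t$, such that $\kappa\le\varepsilon$ and $\kappa^p>\gamma H^{p-1}$. Let $T=1\vee\max_j|z_j|$, and let $k_0$ be a common denominator of the $\nu_j$.

\textbf{Step 3. The model.} Let $k$ be a multiple of $k_0$. Choose a word $(j_1,\dots,j_k)$ uniformly among those in which each letter $j$ occurs $k\nu_j$ times, and set $\zeta_i=z_{j_i}$. Then $\sum_i\zeta_i=k\kappa$, $E\zeta_i=\kappa$ and $E|\zeta_i|^p\le1$.

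These words are equally likely under $\mu^{\otimes k}$, and their total probability is at least $(k+1)^{-d-1}e^{-kH_t}$ (Cover and Thomas, 2006, Theorem 11.1.4). For large $k$, the law of our word is therefore at most $e^{kH}\mu^{\otimes k}$. Hence $\zeta$ satisfies \eqref{model} with $K=e^{kH}$.

It remains to centre $\zeta$. In case (H2), multiply it by an independent fair sign. This preserves \eqref{model}, since the class of test functions is invariant under $\alpha\mapsto-\alpha$. In case (H1), take $\zeta$ with probability $1/(1+\kappa)\ge1-\varepsilon$, and take $(-1,\dots,-1)$ otherwise. This preserves \eqref{model}, since $0\le1-\alpha_i+\beta_i\le1+\beta_i$. In both cases the resulting vector has all the required properties. $\Box$
\medskip

The last lemma removes the dominating constant at the price of a much longer sequence.

\head{Lemma 3.6.}{\it Let $1<p<2$, $T\ge1$ and $0<\varepsilon<1$. There is $C_0=C_0(p,T,\varepsilon)$ with the following property. If $k\ge2$, $K\geq1$ and $(\xi_1,\dots,\xi_k)$ is a $K$-model with $|\xi_j|\le T$, then there is a $1$-model $(Y_1,\dots,Y_N)$ such that $\ln N\le Kk^{C_0}$ and
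\begin{equation}\label{amp}
\frac1N\,E\max_{\pi\in\Pi_N}\sum_{I\in\pi}\Big\langle\sum_{i\in I}Y_i\Big\rangle^p\ge\frac{(1-\varepsilon)^3}{k}\,E\ang{\xi_1+\dots+\xi_k}^p .
\end{equation}}

\noindent\textbf{Proof.}~~Put $\rho=1-\varepsilon$ and $C_1=Tc_p^{-1/p}\vee T^p$. Since $p<2$, the equation
$$12C_1^2k^2\delta^{2/p-1}=\varepsilon$$
defines a number $\delta\in(0,1)$. Let
$$\vartheta=\frac{\varepsilon\delta}{8K},\qquad s_*=\Big\lceil\frac1{\varepsilon\vartheta}\Big\rceil,\qquad N=k^{s_*}.$$
Then $\ln N\le Kk^{C_0}$ for a suitable $C_0$.

\textbf{Step 1. The construction.} For $0\le s\le s_*$, divide $\{1,\dots,N\}$ into consecutive blocks of length $k^s$, called blocks of level $s$. A block of level $s\ge1$ has $k$ children of level $s-1$. Starting with the whole index set, treat a block of level $s\ge1$ as follows, all random choices being independent.
\begin{itemize}
\item With probability $\vartheta$, \emph{activate} it. Take a fresh copy of $\xi$. For each $j$, choose one index $i$ uniformly in the $j$-th child and set $Y_i=(\rho^2k^{s-1})^{1/p}\xi_j$. Set all other coordinates in the block equal to $0$.
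\item With probability $1-\vartheta$, apply the procedure to each child.
\end{itemize}
If a block $\{i\}$ of level $0$ is reached, set $Y_i=0$.

Conditioning on the activated block that contains $i$, if there is one, gives $EY_i=0$ and $E|Y_i|^p\le1$. The activated blocks are disjoint, and their expected total length is $N(1-(1-\vartheta)^{s_*})\ge\rho N$. Given that a block $I$ of level $s$ is activated, $\ang{\sum_{i\in I}Y_i}^p$ has mean $\rho^2k^{s-1}E\ang{\xi_1+\dots+\xi_k}^p$. This proves \eqref{amp}. It remains to verify \eqref{model} for $Y$ with constant $1$.

\textbf{Step 2. One block.} Fix test functions $f_i(y)=1+\alpha_iy+\beta_i|y|^p$, $i\le N$. For a block $I$, put
$$P_I=\prod_{i\in I}(1+\rho\beta_i),\qquad w_I=\sum_{i\in I}(\beta_i\wedge1).$$
Let $I$ have level $s\ge1$ and children $J_1,\dots,J_k$. Let $\Phi_I$ be the mean of $\prod_{i\in I}f_i(Y_i)$ given that $I$ is activated. Averaging over the chosen indices gives
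$$\Phi_I=E\prod_{j=1}^k(1+\chi_j),\qquad\chi_j=\tilde\alpha_j\xi_j+\tilde\beta_j|\xi_j|^p,$$
where
$$\tilde\alpha_j=\frac{(\rho^2k^{s-1})^{1/p}}{k^{s-1}}\sum_{i\in J_j}\alpha_i,\qquad\tilde\beta_j=\rho^2\sum_{i\in J_j}\beta_i .$$
By Jensen's inequality, $c_p|\tilde\alpha_j|^p\le\tilde\beta_j$, so these coefficients again define test functions. Therefore
\begin{equation}\label{crude}
\Phi_I\le K\prod_j(1+\tilde\beta_j)\le KP_I .
\end{equation}

Call $I$ \emph{branching} if $w_I-w_J>\delta$ for every child $J$ of $I$. Blocks of level $0$ are not branching. For blocks of positive level, we claim that
\begin{equation}\label{fine}
\Phi_I\le P_I\quad\text{if $I$ is not branching.}
\end{equation}
Indeed, suppose that $w_I-w_{J_l}\le\delta$. Put $B=\sum_j\tilde\beta_j$ and $B'=\sum_{j\ne l}\tilde\beta_j$. As $\delta<1$, we have $B'\le B\wedge\delta$. Moreover, $E\chi_j\le\tilde\beta_j$ and $|\chi_j|\le C_1(\tilde\beta_j^{1/p}+\tilde\beta_j)$. By the choice of $\delta$,
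$$\sum_{j\ne l}|\chi_j|\le z:=2C_1k(B')^{1/p}\le1 .$$
So $\prod_{j\ne l}(1+\chi_j)$ differs from $1+\sum_{j\ne l}\chi_j$ by at most $e^z-1-z\le z^2$. Multiplying by $1+\chi_l$ and taking expectations, we find
$$\Phi_I\le1+B+z^2+2zC_1(B^{1/p}+B).$$
Each of $(B')^{2/p}$, $(BB')^{1/p}$ and $B(B')^{1/p}$ is at most $B\delta^{2/p-1}$. Hence
$$\Phi_I\le1+B\big(1+12C_1^2k^2\delta^{2/p-1}\big)=1+(1+\varepsilon)B\le1+\rho\sum_{i\in I}\beta_i\le P_I,$$
which is \eqref{fine}.

\textbf{Step 3. Counting the branching blocks.} Let $n_I$ be the number of branching blocks contained in $I$, including $I$ itself. We show by induction on the level that
\begin{equation}\label{count}
n_I\le(2w_I/\delta-1)_+ .
\end{equation}
This is clear at level $0$. If $I$ is not branching, it follows from the super-additivity of the right side in $w_I$. Suppose that $I$ is branching, and consider its children $J$ with $n_J>0$.
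\begin{itemize}
\item If there are none, then $n_I=1$ and $w_I>\delta$.
\item If there is exactly one, then $n_I\le2w_J/\delta\le2w_I/\delta-2$.
\item If there are at least two, then $n_I\le1+2w_I/\delta-2$.
\end{itemize}
In each case \eqref{count} holds.

\textbf{Step 4. Conclusion.} Let $Z_I$ be the mean of $\prod_{i\in I}f_i(Y_i)$ when the procedure is started at $I$. Then $Z_I=1$ at level $0$. At higher levels,
$$Z_I=\vartheta\Phi_I+(1-\vartheta)\prod_{j=1}^kZ_{J_j}.$$
By induction, \eqref{crude} and \eqref{fine} give $Z_I\le P_I(1+\vartheta K)^{n_I}$. By \eqref{count} and the choice of $\vartheta$, this is at most $P_Ie^{\varepsilon w_I/4}$. Finally, for $\beta\ge0$,
$$\frac{1+\beta}{1+\rho\beta}\ge1+\frac\varepsilon2(\beta\wedge1)\ge e^{\varepsilon(\beta\wedge1)/4}.$$
Thus $Z_I\le\prod_{i\in I}(1+\beta_i)$. For $I=\{1,\dots,N\}$ this is \eqref{model} with constant $1$. $\Box$

\section{The proofs of the main results}

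\noindent\textbf{Proof of Theorem 2.1.}~~Let $F$ denote the maximum in \eqref{main}. It belongs to $\mathcal H$, because $\Psi_\ell(\ang{\cdot})\in C_{l,Lip}(\R)$. Fix an admissible pair $(\lambda,L)$, and put
$$d_\varepsilon=q^{-p}\Big(\frac q{1+\varepsilon}-(1+\varepsilon)^3\Big).$$
As $\varepsilon\to0$, we have $d_\varepsilon\to(q-1)q^{-p}=c_p$. Fix $\varepsilon\in(0,1)$ with $d_\varepsilon>0$. For $j\in\mathbb Z$, let
$$a_j=(1+\varepsilon)^j,\qquad u_j=(1+\varepsilon)\max\{\ell,\ln(j\vee1)\}.$$
We first assume that $\ell\ge\ell_0$, where $\ell_0\ge u_*$ is sufficiently large in terms of $p,\lambda,L,\varepsilon$.

For $x>0$, write $\Lambda=\Lambda_\ell(x)\ge\ell$, and define $j=j(x)$ by $a_j\le q\Lambda/x<a_{j+1}$. Since $\ln(1/x)\le e^\Lambda$ and $\Lambda\ge\ell_0$,
$$j\le\frac{\ln(q\Lambda)+e^\Lambda}{\ln(1+\varepsilon)}\le e^{(1+\varepsilon)\Lambda}.$$
Hence $u_j\le(1+\varepsilon)^2\Lambda$, and so
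\begin{equation}\label{lin}
d_\varepsilon\Psi_\ell(x)\le a_j^{-p}\big(a_jx-(1+\varepsilon)u_j\big),\qquad j=j(x).
\end{equation}

Under (H1), let $D_j=D_{a_j,u_j}$ be given by Lemma 3.3. Under (H2), both $(X_i)$ and $(-X_i)$ satisfy (H1), and the same $W_I$ serves for both. In that case let $D_j$ be the sum of the two variables given by the lemma.

Since $\hE$ need not be countably sub-additive, we use only finitely many $j$ at a time. Fix $0<x'<x''$. The values of $j(x)$ on $[x',x'']$ form a finite set $\mathcal Z$. Given $\pi$ and a sample point, set aside the intervals with $\ang{S_I}<x'$. For each remaining interval, apply \eqref{lin} to $x=\ang{S_I}\wedge x''$. Group these intervals by the value of $j$ and the sign of $S_I$, and apply \eqref{path} to each group. This gives
$$d_\varepsilon\sum_{I\in\pi}\Psi_\ell(\ang{S_I}\wedge x'')\le d_\varepsilon n\Psi_\ell(x')+W_{\{1,\dots,n\}}+\sum_{j\in\mathcal Z}a_j^{-p}D_j .$$
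The right side does not depend on $\pi$, so it also bounds $d_\varepsilon(F\wedge\Psi_\ell(x''))$. Take expectations, and let $x'\to0$ and $x''\to\infty$. We obtain
\begin{equation}\label{sum}
d_\varepsilon\bE[F]\le\lambda+(L+\varepsilon)(1+\varepsilon)+\sum_{j\in\mathbb Z}a_j^{-p}\hE[D_j].
\end{equation}
Use the first bound in \eqref{mean} for $j\le\ell$ and the second for $j>\ell$. As $K\le e^\ell$, the last sum is at most
$$Ce^{-\varepsilon\ell}\sum_{j\le\ell}(1\wedge a_j^p)+C\sum_{j>\ell}\big(\ell a_j^{-p}+j^{-1-\varepsilon}\big)
\le C\big(\ell e^{-\varepsilon\ell}+\ell(1+\varepsilon)^{-p\ell}+\ell^{-\varepsilon}\big).$$
This expression is bounded in $\ell$ and tends to $0$ as $\ell\to\infty$.

Let $\Gamma^*(\ell)$ be the supremum of $\bE[F]$ over all $n$ and all variables allowed in the theorem. By \eqref{sum}, $\Gamma^*$ is bounded on $[\ell_0,\infty)$. It is bounded on $[1,\ell_0]$ as well, because there $\Psi_\ell\le\ell_0^{p-1}\Psi_{\ell_0}$. Furthermore,
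$$\limsup_{\ell\to\infty}\Gamma^*(\ell)\le\frac{\lambda+(L+\varepsilon)(1+\varepsilon)}{d_\varepsilon}.$$
Let $\varepsilon\to0$ and take the infimum over admissible pairs. The upper limit is then at most $\gamma_p$, and the theorem holds with $\Gamma_p=\Gamma^*\vee\gamma_p$. $\Box$

\head{Proof of Theorem 2.2.}Dividing the variables by $B^{1/p}$ with $B>M_n$, and letting $B\downarrow M_n$ at the end, we may assume that $M_n\le1$ and prove the bounds with $1$ in place of $M_n$. Let $F$ be as in the preceding proof, and put $x_0=\exp(-e^\ell)$. For $x\ge x_0$ we have $x^p=\ell^{p-1}\Psi_\ell(x)$.

(i) For $x<x_0$ we have $x^r\le A\Psi_\ell(x)$, where
$$A=\sup_{0<x<e^{-e}}x^{r-p}\big(\ln\ln(1/x)\big)^{p-1}<\infty .$$
Splitting the intervals according to whether $\ang{S_I}\ge x_0$, we get
$$V_{n,r}^p\le\ell^{p-1}F+(AF)^{p/r}\le(\ell^{p-1}+A)F+1 .$$
Theorem 2.1 now gives \eqref{rvar} with $C_{p,r}=1+A\sup\Gamma_p$. For \eqref{max}, take $r=p+1$ and use Markov's inequality.

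(ii) Here $x_0\le1/n$, and each $\pi$ has at most $n$ members. Hence $V_{n,p}^p\le\ell^{p-1}F+1$, and \eqref{pvar} follows from Theorem 2.1. $\Box$

\head{Proof of Theorem 2.3.}By Markov's inequality, $A_p(n,K)\le A_{p,r}(n,K)$ for $r\ge p$. So all the upper bounds follow from Theorem 2.2. The constants are non-decreasing in $K$. They are also non-decreasing in $n$, since zero variables may be appended. For the lower bounds, fix $0<\gamma<\gamma_p$ and $0<\varepsilon<1$, and take $\kappa,H,T,k_0$ from Lemma 3.5.

(i) Let $k$ be the largest multiple of $k_0$ with $kH\le\ln K$. Then $k\sim(\ln K)/H$, and eventually $k\le n$. Lemmas 3.4 and 3.5 give $k$ variables that satisfy the hypothesis with constant $K$, have $M_k=k$, and satisfy $\V(\ang{S_k}>x)\ge1-\varepsilon$ for all $0<x<k\kappa$. Therefore
$$A_p(n,K)\ge(1-\varepsilon)\kappa^pk^{p-1}\ge(1-\varepsilon-o(1))\,\gamma(\ln K)^{p-1}.$$
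Let $\varepsilon\to0$ and $\gamma\to\gamma_p$. The upper bound is uniform in $n$, so the assertion about the suprema follows too.

(ii) We have $A_{p,p}(n,K)\ge\max\{A_p(n,K),A_{p,p}(n,1)\}$. Part (i) covers those $n$ for which $\ln K\ge\ln\ln n$. It is thus enough to prove that
\begin{equation}\label{low}
\liminf_{n\to\infty}\frac{A_{p,p}(n,1)}{(\ln\ln n)^{p-1}}\ge\gamma_p .
\end{equation}

\textbf{Case 1.} $1<p<2$.

Let $k$ be the largest multiple of $k_0$ with $e^{kH}k^{C_0}\le\ln n$, where $C_0$ comes from Lemma 3.6. Then $k\sim(\ln\ln n)/H$. Lemma 3.6 turns the $e^{kH}$-model of Lemma 3.5 into a $1$-model of length $N\le n$. Apply Lemma 3.4 to this model. Since the model is bounded, its moments are dominated by $\bE$ as well as by $\hE$. So \eqref{amp} gives
$$A_{p,p}(n,1)\ge(1-\varepsilon)^4\kappa^pk^{p-1}\ge\big((1-\varepsilon)^4-o(1)\big)\gamma(\ln\ln n)^{p-1},$$
and \eqref{low} follows.

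\textbf{Case 2.} $p=2$.

Take i.i.d.\ standard normal variables under an ordinary expectation. For (H2), \eqref{low} follows from Lewko and Lewko (2015). We give a short covering argument, in the manner of Taylor (1972), which also treats (H1).

Let $k=\lceil(\ln n)^2\rceil$, $s_*=\lfloor\ln n/\ln k\rfloor$ and $N=k^{s_*}\le n$. Form blocks of length $k^s$ as in Lemma 3.6. Put
$$x=\sqrt{2(1-\varepsilon)\ln\ln n},\qquad y=x\sqrt{1-1/k}-1,$$
and call a block $I$ of level $s$ good if $S_I\ge yk^{s/2}$. Fix $i\le N$, and let $I_s$ be the block of level $s$ that contains $i$. The variables
$$G_s=\frac{S_{I_s}-S_{I_{s-1}}}{\sqrt{k^s-k^{s-1}}},\qquad1\le s\le s_*,$$
are independent and standard normal. Since $s_*P(G_1\ge x)=(\ln n)^{\varepsilon+o(1)}\to\infty$, we have $\max_sG_s\ge x$ with probability $1-o(1)$. By Chebyshev's inequality, the probability that $|S_{I_{s-1}}|>k^{s/2}$ for some $s$ is at most $s_*/k=o(1)$.

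Thus each $i$ lies in a good block with probability $1-o(1)$, uniformly in $i$. The maximal good blocks are disjoint, so $EV_{N,2}^2\ge(1-o(1))y^2N$. Since $\varepsilon$ is arbitrary and $\gamma_2=2$, this proves \eqref{low}. $\Box$

\head{Proof of Theorem 2.4.}Put $\ell_n=\max\{1,\ln K_n,\ln\ln n\}$, so that $\ell_n=o(n)$. By \eqref{pvar} and Markov's inequality,
$$\V(V_{n,p}>\varepsilon n)\le C\varepsilon^{-p}(\ell_n/n)^{p-1}\to0 .\quad\Box$$

\begin{thebibliography}{99}

\bibitem{BT} Bercu B., Touati T., 2019. New insights on concentration inequalities for self-normalized martingales. Electronic Communications in Probability, 24. arXiv:1810.10590.

\bibitem{Br} Bretagnolle J., 1972. $p$-variation de fonctions al\'eatoires. II. Processus \`a accroissements ind\'ependants. S\'eminaire de Probabilit\'es VI, Lecture Notes in Mathematics, 258, 64--71.

\bibitem{Ch} Chatterji S.D., 1969. An $L^p$-convergence theorem. The Annals of Mathematical Statistics, 40, 1068--1070.

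\bibitem{CBS} Chen P.Y., Bai P., Sung S.H., 2014. The von Bahr--Esseen moment inequality for pairwise independent random variables and applications. Journal of Mathematical Analysis and Applications, 419, 1290--1302.

\bibitem{CT} Cover T.M., Thomas J.A., 2006. Elements of Information Theory (2nd edition). Wiley.

\bibitem{dKL} de la Pe\~na V.H., Klass M.J., Lai T.L., 2004. Self-normalized processes: exponential inequalities, moment bounds and iterated logarithm laws. The Annals of Probability, 32, 1902--1933.

\bibitem{De} Delyon B., 2009. Exponential inequalities for sums of weakly dependent variables. Electronic Journal of Probability, 14, 752--779.

\bibitem{LL} Lewko A., Lewko M., 2015. An exact asymptotic for the square variation of partial sum processes. Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques, 51. arXiv:1106.0783.

\bibitem{Os} Ossiander M., 1987. A central limit theorem under metric entropy with $L_2$ bracketing. The Annals of Probability, 15, 897--919.

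\bibitem{Pe} Peng S.G., 2010. Nonlinear expectations and stochastic calculus under uncertainty. arXiv:1002.4546.

\bibitem{PX} Pisier G., Xu Q.H., 1988. The strong $p$-variation of martingales and orthogonal series. Probability Theory and Related Fields, 77, 497--514.

\bibitem{Qi} Qian J., 1998. The $p$-variation of partial sum processes and the empirical process. The Annals of Probability, 26, 1370--1383.

\bibitem{Sh} Shao Q.M., 2000. A comparison theorem on moment inequalities between negatively associated and independent random variables. Journal of Theoretical Probability, 13, 343--356.

\bibitem{Ta} Taylor S.J., 1972. Exact asymptotic estimates of Brownian path variation. Duke Mathematical Journal, 39, 219--241.

\bibitem{vBE} von Bahr B., Esseen C.G., 1965. Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. The Annals of Mathematical Statistics, 36, 299--303.

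\bibitem{WW} Wu Y., Wang X.J., 2023. The von Bahr--Esseen type inequality under sub-linear expectations and applications. arXiv:2312.08781.

\bibitem{Z16} Zhang L.X., 2016. Rosenthal's inequalities for independent and negatively dependent random variables under sub-linear expectations with applications. Science China Mathematics, 59, 751--768.

\bibitem{Z22a} Zhang L.X., 2022a. Strong limit theorems for extended independent random variables and extended negatively dependent random variables under sub-linear expectations. Acta Mathematica Scientia, 42B, 467--490.

\bibitem{Z22b} Zhang L.X., 2022b. The moments of the maximum of normalized partial sums related to laws of the iterated logarithm under the sub-linear expectation. arXiv:2202.12583.

\end{thebibliography}
\end{document}
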